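\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\def\f{{\bf f}}
\def\g{{\bf g}}
\def\h{{\bf h}}
\def\p{{\bf p}}
\def\eb{{\bf e}}
\def\w{{\bf w}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\bz{{\bf 0}}
\def\F{{\mathcal F}}
\def\R{{\mathbb R}}
\def\al{\alpha}
\def\e{\epsilon}
\def\bl{{\boldsymbol \lambda}}
\def\bth{{\boldsymbol \theta}}
\def\bphi{{\boldsymbol \phi}}
\def\bxt{{\boldsymbol \xi}_{t+1}}
\def\bzt{{\boldsymbol \zeta}_{t+1}}
\newcommand{\nm}[1]{\Vert #1 \Vert}
\newcommand{\IP}[2]{\langle #1 , #2 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Convergence of Two Time-Scale Stochastic Approximation: \\
A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
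In this paper, we give a short proof of Vidyasagar's theorem \cite{MV26} on the almost sure convergence of nonlinear two time-scale stochastic approximation (TTSSA), with measurements that may be biased and may have growing variance.
One scalar inequality, which does not involve the step sizes, accounts for all of the interaction between the two time scales.
The only limit theorem used is the convergence of nonnegative supermartingales.
The rate of convergence comes from rescaling the same estimate, and the exponent due to the bias is twice that in \cite{MV26}.

Convergence to the solution is proved under the original hypotheses.
Two accompanying assertions of \cite{MV26} are false as printed: boundedness with no condition on the ratio of the step sizes, and the rate with an arbitrary slow step size of order $1/t$.
We give a counterexample to each, and prove each with the missing condition supplied.
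\end{abstract}

\section{Introduction}\label{sec:Intro}

\subsection{Problem Statement}

Let $\f : \R^d \times \R^l \to \R^d$ and $\g : \R^d \times \R^l \to \R^l$.
The TTSSA algorithm looks for a common zero of these maps by means of the recursion
\begin{equation}\label{eq:alg}
\bth_{t+1} = \bth_t + \al_t \y_{t+1} , \quad
\bphi_{t+1} = \bphi_t + \beta_t \z_{t+1} .
\end{equation}
The step sizes $\al_t, \beta_t$ are positive numbers, and $\y_{t+1}, \z_{t+1}$ are noisy evaluations of $\f$ and $\g$ at the current point.
Write $\F_t$ for the $\sigma$-algebra generated by the initial point and the measurements up to time $t$, and $E_t$ for $E(\cdot \mid \F_t)$.
We decompose the measurements as
\begin{equation}\label{eq:meas}
\y_{t+1} = \f(\bth_t,\bphi_t) + \x_t + \bxt , \quad
\z_{t+1} = \g(\bth_t,\bphi_t) + \w_t + \bzt ,
\end{equation}
where the biases $\x_t, \w_t$ are $\F_t$-measurable, and $E_t(\bxt) = \bz$, $E_t(\bzt) = \bz$.
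The problem is to show that the iterations are bounded and converge to the solution, and to estimate how fast they do so.

\subsection{Overview of Stochastic Approximation}

Stochastic approximation with one step size goes back to Robbins and Monro \cite{RM51}.
Biased measurements with growing variance already arise in the finite-difference method of Kiefer and Wolfowitz \cite{KW52}.
One standard way to prove convergence compares the iterations with the solutions of an ODE.
Another, developed by Gladyshev \cite{Gl65} and by Robbins and Siegmund \cite{RS71}, shows that a Lyapunov function of the iterations is a supermartingale up to summable errors.
Liu and Yuan \cite{LY22} obtain almost sure rates in this way by multiplying the Lyapunov function by a power of $t$.
Karandikar and Vidyasagar \cite{KV24} extend such rates to biased measurements with unbounded variance.

\subsection{Introduction to TTSSA}

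The algorithm \eqref{eq:alg} is due to Borkar \cite{Bo97}.
It is a noisy discretization of the singularly perturbed system
\begin{equation}\label{eq:ode}
\dot{\bth} = \f(\bth,\bphi) , \quad \e \dot{\bphi} = \g(\bth,\bphi) ,
\end{equation}
with $\al_t/\beta_t$ in the role of $\e$.
When this ratio is small, the fast variable $\bphi$ is expected to track a zero $\bl(\bth)$ of $\g(\bth,\cdot)$, while the slow variable follows $\dot{\bth} = \f(\bth,\bl(\bth))$.
Saberi and Khalil \cite{SK84} prove the stability of \eqref{eq:ode} for small $\e$ by forming a weighted sum of Lyapunov functions for these two motions.

\subsection{Literature Review}

Asymptotic normality of TTSSA is studied in \cite{KT04,MP06}, and a criterion for boundedness based on the ODE method is given in \cite{LB17}.
Chandak \cite{Ch25} proves mean-square rates for contractive maps, including $O(1/t)$ when both step sizes are of order $1/t$.
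Almost sure convergence under Markovian noise is treated in \cite{MCLZ26} and, for projected iterations, in \cite{SBM26}.
These papers work under hypotheses different from ours.

Two papers are close to this one.
Doan \cite{Do23} adds the squared errors of the two variables, absorbs the coupling term by keeping $\al_t/\beta_t$ small, and applies the Robbins-Siegmund theorem.
He assumes strong monotonicity conditions, independent zero-mean noise, and $\sum_t \al_t^2/\beta_t < \infty$.
Vidyasagar \cite{MV26} uses the Lyapunov function of \cite{SK84} and the noise model of \cite{KV24}, and needs none of these three assumptions.
His main result is \cite[Theorem 4]{MV26}, with an unbiased special case in his Theorem 5 and rates in his Theorem 6.
These are the results treated here, and we know of no other proof at this level of generality.

\section{Overview of the Paper}

\subsection{Contributions of the Paper}

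The hypotheses, and the plan of adding two Lyapunov functions and looking for a supermartingale, come from \cite{MV26}.
The proof is simpler in three respects.
\begin{itemize}
\item In \cite{MV26}, the coupling is described by a $2 \times 2$ matrix that depends on $\al_t/\beta_t$.
The matrix is assembled from interconnection bounds, tested for definiteness, split in two, and compared with a constant matrix.
We instead ask only how much a slow step can increase the Lyapunov function.
The answer is one inequality with no step sizes in it (Lemma \ref{lem:drift}).
\item In \cite{MV26}, the two Lyapunov functions are expanded separately and eight kinds of residual terms are tracked.
We expand once, in the joint variable, as for a descent method with errors \cite{BT00}.
\item In \cite{MV26}, convergence is deduced from the Robbins-Siegmund theorem, and rates from a further theorem in \cite{KV24}.
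We invoke neither.
Adding $1$ to the Lyapunov function makes every error term multiplicative, so that a single division produces a nonnegative supermartingale.
\end{itemize}

The shorter argument also gives more.
A bias of order $t^{-\gamma}$ limits the rate exponent to $2\gamma$, where \cite{MV26} has $\gamma$, and the new exponent is best possible.
The rates hold in mean square as well as almost surely.
Finally, we identify two step size conditions that are missing from the statements in \cite{MV26}.

\subsection{Organization of the Paper}

Section \ref{sec:Prelim} contains the assumptions on the system and two short lemmas.
The theorems are stated in Section \ref{ssec:Thms} and proved in Section \ref{ssec:Proofs}.
Section \ref{ssec:Ex} contains the counterexamples, which the proofs do not use.

\section{Preliminaries}\label{sec:Prelim}

Norms are Euclidean, and $s^+ := \max\{s,0\}$.
For random sequences, the symbols $O$, $o$, $\Omega$ and $\Theta$ refer to almost every sample path.

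\subsection{A Convergence Lemma for Stochastic Processes}

We use Doob's theorem that a nonnegative supermartingale converges almost surely to a finite limit \cite[Chapter 11]{Wi91}.
The next lemma is an easy case of the Robbins-Siegmund theorem, and the normalization in its proof is the classical one \cite{RS71}.

\begin{lemma}\label{lem:mart}
Let $Y_t, D_t$ be adapted processes with values in $[0,\infty)$, and let $r_t \geq 0$ be a summable sequence of numbers.
Suppose that, for some integer $T$,
\begin{equation}\label{eq:mart}
E_t(Y_{t+1}) \leq Y_t - D_t + r_t (1 + Y_t) , \quad t \geq T .
\end{equation}
Then, almost surely, $Y_t$ has a finite limit and $\sum_t D_t < \infty$.
The limit is zero if, in addition, $\sum_t \al_t = \infty$ and $D_t \geq \delta \al_t Y_t$ for a constant $\delta > 0$.
\end{lemma}

\begin{proof}
Put $P_t := (1+Y_T) \prod_{s=T}^{t-1} (1 + r_s)$ and $Z_t := (1+Y_t)/P_t$.
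Adding $1$ to \eqref{eq:mart} and dividing by the $\F_T$-measurable variable $P_{t+1}$ gives
\[
E_t(Z_{t+1}) + D_t/P_{t+1} \leq Z_t , \quad Z_T = 1 .
\]
So $Z_t$ converges by Doob's theorem, and taking expectations and summing gives $E \sum_{t \geq T} D_t/P_{t+1} \leq 1$.
Since $P_t$ increases to a finite limit, the first two claims follow.
For the last, a positive limit would make $\sum_t \al_t Y_t$ infinite.
\end{proof}

\subsection{Assumptions on the Singularly Perturbed System}\label{ssec:Ass}

The following are the assumptions of \cite[Section 3.2]{MV26}, except that we omit its conditions on where the gradients vanish.
All the constants are positive, all Lipschitz conditions are global, and the relations hold for every $\bth$ and $\bphi$.
\begin{enumerate}
\item[(F-G)] The maps $\f$ and $\g$ are Lipschitz.
\item[(A)] There is a Lipschitz map $\bl : \R^d \to \R^l$ with $\g(\bth,\bl(\bth)) = \bz$ and $\f(\bz,\bl(\bz)) = \bz$.
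We write $\eb := \bphi - \bl(\bth)$ for the tracking error.
\item[(VS)] There is a function $V_S(\bth)$ with Lipschitz gradient such that
\[
a_S \nm{\bth}^2 \leq V_S(\bth) \leq b_S \nm{\bth}^2 , \quad
\IP{\nabla V_S(\bth)}{\f(\bth,\bl(\bth))} \leq - c_S \nm{\bth}^2 .
\]
\item[(VF)] There is a function $V_F(\bth,\bphi)$ with Lipschitz gradient such that
\[
a_F \nm{\eb}^2 \leq V_F(\bth,\bphi) \leq b_F \nm{\eb}^2 , \quad
\IP{\nabla_\bphi V_F(\bth,\bphi)}{\g(\bth,\bphi)} \leq - c_F \nm{\eb}^2 .
\]
\end{enumerate}

\subsection{Stability of the Singularly Perturbed System}

Define
\[
\p := (\bth,\bphi) , \quad
u := ( \nm{\bth}^2 + \nm{\eb}^2 )^{1/2} , \quad
V := V_S + V_F .
\]
The letter $C$ denotes a constant whose value may change from one occurrence to the next.
It depends only on the constants of Section \ref{ssec:Ass}, including the Lipschitz constants, and on the parameter $\mu$ below.

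The maps $\f$, $\g$ and $\nabla V$ are Lipschitz and vanish at $\p^* := (\bz,\bl(\bz))$, the last because $\p^*$ minimizes $V$.
Moreover, $\nm{\p - \p^*} \leq Cu$ and $u^2 \leq CV$.
Hence, at every point,
\begin{equation}\label{eq:size}
u + \nm{\f} + \nm{\g} + \nm{\nabla V} \leq C \sqrt{V} .
\end{equation}

By (VF), the fast field decreases $V$ at a rate of at least $c_F \nm{\eb}^2$.
The next lemma says that the slow field also decreases $V$, up to an error of that same order $\nm{\eb}^2$.
It is a scalar form of the estimate underlying \cite{SK84}.

\begin{lemma}\label{lem:drift}
For each $\mu \in (0, c_S/b_S)$ there is a $K > 0$ such that, at every point,
\begin{equation}\label{eq:drift}
\IP{\nabla_\bth V}{\f} \leq - \mu V + K \nm{\eb}^2 .
\end{equation}
\end{lemma}

\begin{proof}
The point $\bar{\p} := (\bth,\bl(\bth))$ minimizes $V_F$, so $\nabla V_F(\bar{\p}) = \bz$.
By (VS), the left side of \eqref{eq:drift} is therefore at most $-c_S \nm{\bth}^2$ at $\bar{\p}$.
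Each of its two factors has norm at most $C \nm{\bth}$ at $\bar{\p}$, by \eqref{eq:size}, and changes by at most $C \nm{\eb}$ between $\bar{\p}$ and $\p$.
Since $V \leq b_S \nm{\bth}^2 + b_F \nm{\eb}^2$, we obtain at $\p$
\[
\IP{\nabla_\bth V}{\f} + \mu V \leq
- (c_S - \mu b_S) \nm{\bth}^2 + C \nm{\bth} \, \nm{\eb} + C \nm{\eb}^2 .
\]
The right side is a strictly concave quadratic in $\nm{\bth}$, and its maximum is a constant times $\nm{\eb}^2$.
\end{proof}

\section{Main Results}

\subsection{Main Theorems}\label{ssec:Thms}

Let $\p_t$, $\eb_t$, $u_t$ and $V_t$ denote the values of $\p$, $\eb$, $u$ and $V$ along \eqref{eq:alg}.
As in \cite{MV26}, we assume that there are nonnegative numbers $B_{t,S}$, $B_{t,F}$, $M_{t,S}$, $M_{t,F}$ such that
\begin{enumerate}
\item[(N1)] $\nm{\x_t} \leq B_{t,S} (1 + u_t)$ and $\nm{\w_t} \leq B_{t,F} (1 + u_t)$;
\item[(N2)] $E_t(\nm{\bxt}^2) \leq M_{t,S}^2 (1 + u_t^2)$ and $E_t(\nm{\bzt}^2) \leq M_{t,F}^2 (1 + u_t^2)$.
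\end{enumerate}
These assumptions and those of Section \ref{ssec:Ass} are in force in all the statements below.

\begin{theorem}\label{thm:main}
There is an $\e_0 > 0$, depending only on the constants of Section \ref{ssec:Ass}, with the following property.
Suppose that
\begin{equation}\label{eq:sum}
\sum_{t} \big[ \al_t^2 (1 + M_{t,S}^2) + \al_t B_{t,S} \big] < \infty , \quad
\sum_{t} \big[ \beta_t^2 (1 + M_{t,F}^2) + \beta_t B_{t,F} \big] < \infty .
\end{equation}
\begin{enumerate}
\item If
\begin{equation}\label{eq:sep}
\sum_{t} (\al_t - \e_0 \beta_t)^+ < \infty ,
\end{equation}
then, almost surely, $V_S(\bth_t)$ and $V_F(\bth_t,\bphi_t)$ each have a finite limit, and
\begin{equation}\label{eq:energy}
\sum_{t} \al_t \nm{\bth_t}^2 < \infty , \quad
\sum_{t} \beta_t \nm{\bphi_t - \bl(\bth_t)}^2 < \infty .
\end{equation}
In particular, the iterations are bounded, and every convex combination of $V_S$ and $V_F$ converges along them.
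\item If
\begin{equation}\label{eq:two}
\sum_{t} \al_t = \infty , \quad \al_t/\beta_t \to 0 ,
\end{equation}
then all the conclusions of Item 1 hold, and both limits are zero.
Thus $\bth_t \to \bz$ and $\bphi_t \to \bl(\bz)$ almost surely.
\end{enumerate}
\end{theorem}

\textbf{Remarks:}
\begin{itemize}
\item Conditions \eqref{eq:sum} and \eqref{eq:two} are exactly those of \cite[Theorem 4]{MV26}.
Under them, Item 2 gives every conclusion of that theorem.
\item The first part of \cite[Theorem 4]{MV26} asserts boundedness under \eqref{eq:sum} alone.
This is false, by Example \ref{ex:sep}.
The added condition \eqref{eq:sep} holds if $\al_t/\beta_t \to 0$, or if $\al_t \leq \e_0 \beta_t$ for large $t$, or if $\sum_t \al_t < \infty$.
\end{itemize}

The following special case is immediate.
It corresponds to \cite[Theorem 5]{MV26}, whose first part needs the same correction.

\begin{corollary}
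If the biases are zero and $M_{t,S}$, $M_{t,F}$ are bounded, then Theorem \ref{thm:main} holds with \eqref{eq:sum} replaced by $\sum_t (\al_t^2 + \beta_t^2) < \infty$.
\end{corollary}

For the rate of convergence, suppose that
\begin{equation}\label{eq:orders}
B_{t,S} = O(t^{-\gamma_S}) , \quad B_{t,F} = O(t^{-\gamma_F}) , \quad
M_{t,S} = O(t^{\nu_S}) , \quad M_{t,F} = O(t^{\nu_F}) ,
\end{equation}
where $\gamma_S, \gamma_F \geq 0$ and $\nu_S, \nu_F \in [0,1/2)$, and define
\[
\eta^* := \min \{ 2\gamma_S , \; 2\gamma_F , \; 1 - 2\nu_S , \; 1 - 2\nu_F \} .
\]
For unbiased measurements with bounded $M_{t,S}$ and $M_{t,F}$, we can take $\eta^* = 1$.

\begin{theorem}\label{thm:rate}
Suppose that \eqref{eq:orders} holds, that $\al_t/\beta_t \to 0$, and that $\beta_t = O(t^{-(1-\Delta)})$ for some $\Delta > 0$.
Let $a := \liminf_t t \al_t$, which may be infinite.
If
\begin{equation}\label{eq:eta}
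0 < \eta < \min \{ \eta^* - 2\Delta , \; a c_S/b_S \} ,
\end{equation}
then $V_t$, $\nm{\bth_t}^2$ and $\nm{\bphi_t - \bl(\bth_t)}^2$ are $o(t^{-\eta})$ almost surely.
If $E(V_0) < \infty$, then their expectations are also $o(t^{-\eta})$.
\end{theorem}

\textbf{Remarks:}
\begin{itemize}
\item In \cite[Theorem 6]{MV26}, the step sizes are $\al_t = \Theta(t^{-1})$ and $\beta_t = \Theta(t^{-(1-\Delta)})$ with $\Delta$ arbitrarily small, and the stated range is $\eta < \min \{ \gamma_S, \gamma_F, 1 - 2\nu_S, 1 - 2\nu_F \}$.
For each such $\eta$, Theorem \ref{thm:rate} gives this rate for all small $\Delta$, provided that $a \geq b_S/c_S$.
With no lower bound on $a$ the assertion is false, by Example \ref{ex:gain}.
A lower bound of this kind also appears in \cite{Do23}.
\item The constants of the system need not be known.
The step sizes
\[
\al_t = \frac{\log(t+2)}{t+2} , \quad \beta_t = \frac{\log^2(t+2)}{t+2}
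\]
have $a = \infty$ and satisfy the hypotheses for every $\Delta > 0$.
This one choice gives $o(t^{-\eta})$ for all $\eta \in (0,\eta^*)$.
Example \ref{ex:sharp} shows that $\eta = \eta^*$ is not attainable in general.
\end{itemize}

\subsection{Proofs of Main Theorems}\label{ssec:Proofs}

\subsubsection{Proof of Theorem \ref{thm:main}}

Fix $\mu \in (0,c_S/b_S)$, take $K$ from Lemma \ref{lem:drift}, and put $\e := c_F/(2K)$.
Define
\begin{align*}
\rho_t & := \al_t B_{t,S} + \beta_t B_{t,F} , \\
q_t & := \al_t^2 (1 + M_{t,S}^2) + \beta_t^2 (1 + M_{t,F}^2) + \rho_t^2 + (\al_t - \e \beta_t)^+ .
\end{align*}
With $\f$, $\g$ and $\nabla V$ evaluated at $\p_t$, the increment is
\[
\h := \p_{t+1} - \p_t =
(\al_t \f , \beta_t \g) + (\al_t \x_t , \beta_t \w_t) + (\al_t \bxt , \beta_t \bzt) .
\]
Since $\nabla V$ is Lipschitz, the mean value theorem gives
\[
V_{t+1} \leq V_t + \IP{\nabla V}{\h} + C \nm{\h}^2 .
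\]
By \eqref{eq:size}, (N1) and (N2), we have $E_t(\nm{\h}^2) \leq C q_t (1 + V_t)$.
In the inner product, the third part of $\h$ contributes a term of conditional mean zero.
The second part contributes at most $C \rho_t (\sqrt{V_t} + V_t)$, by \eqref{eq:size} and (N1).
By Lemma \ref{lem:drift} and (VF), the first part contributes at most
\[
- \mu \al_t V_t + (K \al_t - c_F \beta_t) \nm{\eb_t}^2
= - \mu \al_t V_t - \tfrac{1}{2} c_F \beta_t \nm{\eb_t}^2
+ K (\al_t - \e \beta_t) \nm{\eb_t}^2 ,
\]
and the last term here is at most $C q_t V_t$.
Thus, for arbitrary step sizes and all $t$,
\begin{equation}\label{eq:key}
E_t(V_{t+1}) \leq (1 - \mu \al_t) V_t - \tfrac{1}{2} c_F \beta_t \nm{\eb_t}^2
+ C \rho_t (\sqrt{V_t} + V_t) + C q_t (1 + V_t) .
\end{equation}

Take $\mu = c_S/(2b_S)$ and $0 < \e_0 \leq \e$.
Then \eqref{eq:sum} and \eqref{eq:sep} make $\rho_t$ and $q_t$ summable.
Because $\sqrt{V_t} \leq 1 + V_t$, Lemma \ref{lem:mart} applies with
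\[
Y_t = V_t , \quad
D_t = \mu \al_t V_t + \tfrac{1}{2} c_F \beta_t \nm{\eb_t}^2 , \quad
r_t = C (\rho_t + q_t) .
\]
It shows that $V_S + V_F$ converges along the iterations, and that \eqref{eq:energy} holds.
The function $2V_F$ also satisfies (VF).
So, after $\e_0$ is decreased if necessary, $V_S + 2V_F$ converges too, and hence so do $V_S$ and $V_F$ separately.
This proves Item 1.

Under \eqref{eq:two}, the series \eqref{eq:sep} has only finitely many nonzero terms, and the last assertion of Lemma \ref{lem:mart} gives $V_t \to 0$.
This proves Item 2. \qed

\subsubsection{Proof of Theorem \ref{thm:rate}}

By \eqref{eq:eta}, we can choose $0 < \delta < \mu < c_S/b_S$ such that $\eta/t \leq (\mu - \delta) \al_t$ for all large $t$.
Put $Y_t := t^\eta V_t$.
Since $0 < \eta < 1$, we have $1 \leq (1 + 1/t)^\eta \leq 1 + \eta/t \leq 2$.
Hence, for large $t$,
\[
(1 + 1/t)^\eta (1 - \mu \al_t) \leq 1 + \eta/t - \mu \al_t \leq 1 - \delta \al_t .
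\]
Multiply \eqref{eq:key} by $(t+1)^\eta$, drop the term in $\eb_t$, and use $t^\eta \sqrt{V_t} = t^{\eta/2} \sqrt{Y_t} \leq t^{\eta/2} (1 + Y_t)$.
For large $t$ this gives
\begin{equation}\label{eq:scaled}
E_t(Y_{t+1}) \leq Y_t - \delta \al_t Y_t
+ C ( t^{\eta/2} \rho_t + t^\eta q_t ) (1 + Y_t) .
\end{equation}
Both step sizes are $O(t^{\Delta-1})$, and $(\al_t - \e \beta_t)^+$ is eventually zero.
So \eqref{eq:orders} gives
\[
t^{\eta/2} \rho_t = O(t^{-1-\kappa/2}) , \quad
t^\eta q_t = O(t^{-1-\kappa}) , \quad
\mbox{where } \kappa := \eta^* - 2\Delta - \eta > 0 .
\]
Also, $\sum_t \al_t = \infty$ because $a > 0$.
Lemma \ref{lem:mart} now shows that $Y_t \to 0$ almost surely.

If $E(V_0) < \infty$, then every $E(V_t)$ is finite by \eqref{eq:key}.
Taking expectations in \eqref{eq:scaled} and applying Lemma \ref{lem:mart} to the deterministic sequence $E(Y_t)$ gives $E(Y_t) \to 0$.
The remaining claims follow from $u_t^2 \leq C V_t$. \qed

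\subsection{Counterexamples}\label{ssec:Ex}

All the systems below are linear with $d = l = 1$, and satisfy every assumption in \cite[Section 3.2]{MV26}.

\begin{example}[Boundedness needs a condition on the ratio]\label{ex:sep}
Let
\[
f = 3\theta - 4\phi , \quad g = \theta - \phi , \quad \lambda(\theta) = \theta , \quad
V_S = \theta^2 , \quad V_F = (\phi - \theta)^2 .
\]
Then $f(\theta,\lambda(\theta)) = -\theta$, and the assumptions hold with $c_S = c_F = 2$.
Take exact measurements and $\al_t = \beta_t = 1/(t+1)$, so that \eqref{eq:sum} holds.
The linear map $(f,g)$ fixes the vector $(2,1)$.
Starting from that vector, we get $(\theta_t,\phi_t) = (t+1)(2,1)$, so $V_S$ and $V_F$ both tend to infinity.
The gap in \cite{MV26} is that the term subtracted in the Robbins-Siegmund inequality need not be nonnegative unless $\al_t/\beta_t$ is small.
\end{example}

\begin{example}[The rate depends on $a$]\label{ex:gain}
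Let $f = -\theta$, $g = -\phi$, $\lambda = 0$, $V_S = \theta^2$ and $V_F = \phi^2$, so that $c_S/b_S = 2$.
Take exact measurements, $\theta_0 = 1$, and $\al_t = a/(t+1)$ with $0 < a < 1/2$.
Whatever $\beta_t$ is,
\[
\theta_t^2 = \prod_{s=1}^t (1 - a/s)^2 = \Theta(t^{-2a}) .
\]
Thus the rate $o(t^{-\eta})$ fails at $\eta = a c_S/b_S$, which is less than $1$.
\end{example}

\begin{example}[The exponent $\eta^*$ is best possible]\label{ex:sharp}
Keep the system of Example \ref{ex:gain}, with any bounded step sizes that are $\Omega(1/t)$.
First take no noise and the bias $x_t = (t+1)^{-\gamma}$, where $\gamma > 0$.
If $\theta_t^2$ were $o(t^{-2\gamma})$, then summing the increments would give the contradiction
\[
- \theta_t = \sum_{s \geq t} \al_s (x_s - \theta_s) = \Omega(t^{-\gamma}) .
\]
Next take no bias and independent errors $\xi_t$, equal to $\pm t^{\nu + 1/2}$ with probability $1/(2t)$ each, and zero otherwise.
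Then $E(\xi_t^2) = t^{2\nu}$.
By the second Borel-Cantelli lemma, infinitely many $\xi_t$ are nonzero almost surely.
Hence $\theta_{t+1} - (1 - \al_t) \theta_t = \al_t \xi_{t+1}$ is not $o(t^{\nu - 1/2})$, and so $\theta_t^2$ is not $o(t^{-(1-2\nu)})$.
Both constructions apply equally to $\phi_t$, which accounts for all four terms in $\eta^*$.
\end{example}

\section{Conclusions}

In this paper, we have derived the boundedness, the convergence and the rate of convergence of TTSSA from the single estimate \eqref{eq:key}.
The estimate holds because a slow step decreases $V_S + V_F$ up to an error of order $\al_t \nm{\eb_t}^2$, which the fast step absorbs once $\al_t/\beta_t$ is small.
The argument assigns a common rate to the two variables.
It does not determine the best rate for the slow variable alone when the two time scales are far apart.

\end{document}
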